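# Optimal Learning of Gaussian Linear Structural Equation Models under Arbitrary Propagating Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

This study considers structure learning for a Gaussian linear structural equation model (SEM) whose outliers occur at individual nodes and propagate to their descendants. The existing guarantee requires $n=\Omega((d^2+|B|)\log p)$ samples, together with conditions on the size and separation of the outliers. Here, $p$ counts the nodes, $d$ bounds the degrees in the moralized graph, and $|B|$ bounds the number of bad samples at a node. A new algorithm based on sparse robust scale estimation is shown to succeed whenever

$$n\ \ge\ C\left(\frac{d\log p}{\gamma}+\frac{\log p}{\gamma^2}+\frac{|B|}{\gamma}\right),$$

where $\gamma$ is the signal strength and $C$ is an absolute constant. The outlier distributions are unrestricted, and no eigenvalue condition is imposed. The algorithm returns a true ordering, every edge of strength at least $\gamma$, and no false edge. For this guarantee, all three terms are necessary when $p\ge d^3$. Under a second-moment condition, a polynomial-time version attains the same rate. Lastly, for equal error variances, all ancestral relations can be learned with a constant fraction of outliers on every node, whatever the degrees are.

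**Keywords:** Bayesian networks, breakdown point, linear structural equation model, minimax optimality, S-estimator, structure learning

## 1. Introduction

Gaussian linear SEMs are a standard description of causal relationships among continuous variables (Spirtes et al., 2000). Their graph is identifiable from observational data when the error variances are equal (Peters and Bühlmann, 2014), and more generally when certain conditional variances are suitably ordered (Ghoshal and Honorio, 2018; Park, 2020). Under such conditions, a sparse graph can be learned from a number of clean samples that is logarithmic in $p$.

Park (n.d.) extends this line of work to corrupted samples. In that model, a node may disobey its structural equation in some observations, and its children then respond to the corrupted value. Corollary 14 of that paper states that a least trimmed squares algorithm recovers the graph from $h=\Omega((d+|B|)\log p)$ trimmed samples and $h'=\Omega(d^2\log p)$ samples for variance estimation. Since $h,h'\le n$, the admissible fraction of bad samples is $O(1/\log p)$. The analysis also bounds the size of the outliers and requires them to be separated from the good observations. In addition, the computational cost is exponential in $n$.

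The objective of this study is to determine how many samples this problem needs and how much corruption it permits. With the signal strength and the constants in the assumptions held fixed, the results compare as follows.

| Result | Sample size | Bad samples | Condition on outliers | Computation |
|---|---|---|---|---|
| Park (n.d.) | $d^2\log p$ | $n/\log p$ | bounded and separated | exponential in $n$ |
| Theorem 4 | $d\log p$ | $cn$ | none | search over sparse supports |
| Theorem 7 | $d\log p$ | $cn$ | bounded second moments | $O(p^2)$ linear programs |

Theorem 6 shows that Theorem 4 is optimal up to absolute constants, including its dependence on the signal strength. For equal error variances, Theorem 8 recovers all ancestral relations with no restriction on $|B|$ or on the outdegree.

Section 2 gives the notation and reviews earlier work. Section 3 defines the corrupted model. Section 4 presents the algorithm and its guarantees, and Section 5 discusses what remains open. All proofs are in the appendices.

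## 2. Preliminaries

Throughout, $p\ge2$, $\gamma\in(0,1/4]$ and $\delta\in(0,1/2]$. The symbols $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. A vector is $D$-sparse if it has at most $D$ nonzero entries.

### 2.1 Gaussian Linear Structural Equation Models

Let $G=(V,E)$ be a directed acyclic graph on $V=\{1,\dots,p\}$. Write $\mathrm{Pa}(j)$, $\mathrm{Ch}(j)$, $\mathrm{An}(j)$ and $\mathrm{De}(j)$ for the parents, children, ancestors and descendants of $j$. Let $\mathrm{Nd}(j)=V\setminus(\{j\}\cup\mathrm{De}(j))$.

A *true ordering* lists every node after its parents. A set $A$ is *ancestral* if it contains the parents of its members. A node of $A$ is *terminal* if it has no child in $A$. The moralized graph joins two nodes if they are adjacent or share a child, and $d\ge1$ is an upper bound on its degrees.

The uncorrupted model is

$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j,\qquad \epsilon_j\sim N(0,\sigma_j^2)\ \text{independently},\tag{1}$$

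where $\sigma_j>0$, and $\beta_{k,j}\ne0$ exactly when $(k,j)\in E$. For ancestral $A$, the inverse covariance matrix $\Theta^A$ of $X_A$ satisfies

$$x^\top\Theta^Ax=\sum_{\ell\in A}\sigma_\ell^{-2}\Big(x_\ell-\sum_{k\in \mathrm{Pa}(\ell)}\beta_{k,\ell}x_k\Big)^2.\tag{2}$$

Hence each row of $\Theta^A$ has at most $d$ nonzero off-diagonal entries. Define

$$\nu_j(A)=(\Theta^A_{jj})^{-1/2}=\mathrm{Var}(X_j\mid X_{A\setminus\{j\}})^{1/2}.$$

By (2), $\nu_j(V)\le\nu_j(A)\le\sigma_j$, and $\nu_j(A)=\sigma_j$ if $j$ is terminal.

The *strength* of an edge $(k,j)$ is $\kappa_{k,j}=|\beta_{k,j}|\,\nu_k(V)/\sigma_j$. Let $E_\gamma$ be the set of edges of strength at least $\gamma$. All these quantities always refer to the uncorrupted model.

### 2.2 Model Identifiability and Existing Algorithms

As in Park (n.d.), identifiability comes from the backward selection condition of Ghoshal and Honorio (2018). The following quantitative form is used.

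**Assumption 1 (Backward Selection with Margin $\gamma$)** *Start from $A=V$, and repeatedly remove any node $j$ with $\nu_j(A)\ge(1-\gamma)\max_{k\in A}\nu_k(A)$. Whichever choices are made, the removed node is terminal in the current set $A$.*

Assumption 12 of Park (n.d.) instead places a gap $\tau_{\min}$ between truncated conditional variances. The variance of $N(0,v)$ truncated to $(-u,u)$ is increasing in $v$. It equals $v$ times a factor that is at most one and decreasing in $v$. Hence the untruncated variances also differ by more than $\tau_{\min}$. If in addition all edge weights are at least $\theta_{\min}$ in magnitude, then Assumption 1 and $E_\gamma=E$ hold with

$$\gamma=\min\left\{\frac14,\ \frac{\tau_{\min}}{2\sigma_{\max}^2},\ \frac{\theta_{\min}}{\sigma_{\max}\sqrt{\lambda_{\max}(\Theta^V)}}\right\}.\tag{3}$$

For clean samples, Park et al. (2021) learn the graph under the backward condition with $n=\Omega(d^2\log p)$. For equal variances and maximum indegree $d_{\rm in}$, Gao et al. (2022) obtain the order $d_{\rm in}\log(p/d_{\rm in})$, and Daskalakis et al. (2025) remove the dependence on the condition number. Shin et al. (2026) obtain the order $d_{\rm in}\log p$ in polynomial time under a forward condition. For undirected models with bounded spectrum, Ren et al. (2015) estimate all entries of the inverse covariance matrix at the optimal rate $d\log p/n+\sqrt{\log p/n}$. None of these results allows outliers.

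Robust matrix estimators usually assume that most rows are clean (Chen et al., 2018), or that most cells of each column are clean (Loh and Tan, 2018). Both assumptions can fail under propagation. Propagating outliers also appear in root cause analysis (e.g., Schkoda and Janzing, 2025), whose aim is to locate the source of an anomaly.

## 3. Corrupted Gaussian Linear SEMs

For each node $j$, let $\mathcal I_j\subset\{1,\dots,n\}$ be a fixed unknown set of rows. Row $i$ is generated along a true ordering by

$$X_j^{(i)}=\begin{cases}\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k^{(i)}+\epsilon_j^{(i)},& i\notin\mathcal I_j,\\[2pt] f_{ij}\big(X^{(i)}_{\mathrm{Pa}(j)},U_{ij}\big),& i\in\mathcal I_j.\end{cases}\tag{4}$$

The errors $\epsilon_j^{(i)}\sim N(0,\sigma_j^2)$ and the auxiliary variables $U_{ij}$ are mutually independent. The measurable functions $f_{ij}$ are arbitrary. After conditioning on the outlier indicators, the model of Park (n.d.) is a special case. Following that paper, the *bad samples* are defined by

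$$B_j=\mathcal I_j\cup\bigcup_{k\in\mathrm{Ch}(j)}\mathcal I_k,\qquad |B|=\max_j|B_j|.$$

A small $|B|$ does not make the data approximately Gaussian. For instance, take a chain and divide the rows evenly among the sets $\mathcal I_j$. Then $|B|=2n/p$, yet every row contains an outlier, and every entry of the last column can be arbitrarily large. The analysis must therefore allow an arbitrary design, even on rows that are not bad. What survives is the following conditional structure.

**Lemma 2 (Gaussian Conditionals)** *Let $A$ be ancestral, $T\subset A$, and $i\notin\bigcup_{j\in T}B_j$. Under (4),*

$$X_T^{(i)}\mid X^{(i)}_{A\setminus T}\ \sim\ N\Big(-(\Theta^A_{T,T})^{-1}\Theta^A_{T,A\setminus T}X^{(i)}_{A\setminus T},\ (\Theta^A_{T,T})^{-1}\Big).$$

The proof is in Appendix A. The conditional mean involves at most $d|T|$ variables.

## 4. Algorithm and Theoretical Guarantees

The algorithm uses only estimates of residual scale. Let $K(u)=e^{-u^2/2}$. For $x\in\mathbb R^N$, define

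$$F_x(s)=\frac1N\sum_{i=1}^NK(x_i/s),\qquad S(x)=\inf\{s>0:F_x(s)\ge2^{-1/2}\}.$$

The function $F_x$ is nondecreasing. For a response $y$, a design $Z$, a set $W$ of columns and a sparsity level $D$, put

$$\hat s(y\mid W)=\inf\{S(y-Z\theta):\ \theta\text{ is $D$-sparse},\ \mathrm{supp}(\theta)\subset W\}.\tag{5}$$

This is a sparse version of the S-estimator of Rousseeuw and Yohai (1984).

**Algorithm 1: Scale-based Robust Gaussian Linear SEM Learning**

*Input:* the data, $d$ and $\gamma$.

Split the rows into two fixed halves. Let $\hat s_1$ and $\hat s_2$ denote (5) on these halves, with $D=2d$. Set $A=V$ and $\widehat E=\emptyset$. For $r=p,p-1,\dots,1$:

1. Compute $\hat\nu_{a,j}=\hat s_a(X_j\mid A\setminus\{j\})$ for $j\in A$ and $a=1,2$.
2. Form $\mathcal C=\{j\in A:\hat\nu_{2,j}\ge(1-\gamma/2)\max_{k\in A}\hat\nu_{2,k}\}$.
3. Let $j$ maximize $\hat\nu_{1,j}$ over $\mathcal C$, with ties going to the smallest label. Set $\hat\pi_r=j$.
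4. For each $k\in A\setminus\{j\}$, let $w$ be the integer power of two with $w\le\hat\nu_{2,j}/\hat\nu_{2,k}<2w$. Compute the two scales $\hat s_2(X_j\pm wX_k\mid A\setminus\{j,k\})$. Add $(k,j)$ to $\widehat E$ if the larger exceeds $1+\gamma/4$ times the smaller.
5. Remove $j$ from $A$.

*Output:* $\hat\pi$ and $\widehat E$. The output is arbitrary if a computed scale is zero.

Step 4 combines the pairwise regression of Ren et al. (2015) with the device of Gnanadesikan and Kettenring (1972), which measures correlation through the scales of a sum and a difference.

Steps 2 and 3 deal with the randomness of $A$. The regression of a node depends on which of its children remain. A union bound over the $2^d$ possibilities would cost $d/\gamma^2$ samples. With high probability, the selection rule makes the removal order coincide with a function of the first half alone, which avoids this cost.

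### 4.1 Accuracy of the Scale Estimator

**Lemma 3 (Scale Estimation under Arbitrary Design)** *Let $Z$ be any fixed $N\times q$ matrix with rows $z_i$, where $q\le p$. Let $\theta^*$ be $D$-sparse, and let $O$ be a fixed set of rows. Suppose that*

$$y_i=\langle\theta^*,z_i\rangle+\sigma e_i\qquad(i\notin O),$$

*with independent standard normal $e_i$, and that the remaining $y_i$ are arbitrary. Let $\eta\in(0,1/2]$ and $t\ge1$. If*

$$|O|\le\frac{\eta N}{24},\qquad N\ge C\Big(\frac{D\log p}{\eta}+\frac t{\eta^2}\Big),$$

*then, with probability at least $1-6e^{-t}$,*

$$|\hat s(y\mid W)/\sigma-1|\le\eta\quad\text{simultaneously for all }W\supset\mathrm{supp}(\theta^*).$$

The proof is in Appendix B. The sparsity is divided by $\eta$ rather than $\eta^2$ because a wrong coefficient vector lowers the expected criterion in proportion to the variance it adds. Such bounded-loss arguments are familiar from $\rho$-estimation (Baraud et al., 2017).

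### 4.2 Recovery of the Ordering and the Edges

**Theorem 4 (Main Result)** *Consider a corrupted Gaussian linear SEM (4) satisfying Assumption 1. If*

$$n\ge C\left(\frac{d\log p}{\gamma}+\frac{\log(p/\delta)}{\gamma^2}+\frac{|B|}{\gamma}\right),\tag{6}$$

*then, with probability at least $1-\delta$, Algorithm 1 returns a true ordering and an edge set with*

$$E_\gamma\subset\widehat E\subset E.\tag{7}$$

The proof is in Appendix C. Edges weaker than $\gamma$ may be present, and they cause neither false edges nor errors in the ordering.

**Corollary 5 (Exact Recovery)** *If, in addition, every edge has strength at least $\gamma$, then $\widehat E=E$ with probability at least $1-\delta$. For fixed $\gamma$ and $\delta=1/p$, it suffices that $n=\Omega(d\log p+|B|)$.*

By (3), Corollary 5 covers the setting of Corollary 14 of Park (n.d.). It removes a factor $d$ from the sample size and a factor $\log p$ from the cost of each bad sample. It also dispenses with the outlier norm bound, the coefficient $\ell_1$ bound and the outlier separation in Assumptions 7, 8 and 11 of that paper.

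### 4.3 Breakdown Point and Lower Bounds

**Theorem 6 (Necessity of Each Term)** *Consider all models (4) that satisfy Assumption 1, have moralized degree at most $d$, and have $|B|\le b$. Every estimator violates (7) with worst-case probability at least $1/3$ in each of the following cases:*

*(a) $b\ge4\gamma n$;*

*(b) $n\le c\gamma^{-2}\log p$;*

*(c) $p\ge d^3$ and $n\le c\gamma^{-1}d\log p$.*

*Parts (a) and (b) also hold for exact recovery over the models with $E_\gamma=E$.*

The proof is in Appendix D. It adapts the contamination argument of Chen et al. (2018) and the mixture argument of Ren et al. (2015) to Assumption 1. Thus, the largest tolerable fraction of bad samples is of order $\gamma$, independently of $p$ and $d$. For $p\ge d^3$ and fixed $\delta<1/3$, condition (6) is necessary and sufficient up to constants.

### 4.4 A Polynomial-Time Version

The search in (5) can be replaced by $\ell_1$-regularized median regression (Belloni and Chernozhukov, 2011):

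$$\tilde s(y\mid W)=S(y-Z\hat\theta),\qquad \hat\theta\in\arg\min_{\mathrm{supp}(\theta)\subset W}\ \frac1N\|y-Z\theta\|_1+\lambda\|\theta\|_1.\tag{8}$$

The minimizer is chosen by any fixed rule. Algorithm 1 then solves $O(p^2)$ linear programs and as many monotone scalar equations.

**Theorem 7 (Polynomial-Time Recovery)** *Consider a model (4) satisfying Assumption 1, and let $\Lambda\ge\lambda_{\max}(\Theta^V)$. Suppose that, with probability at least $1-\delta$:*

*(i) every column of the data matrix has Euclidean norm at most $L\sqrt n$;*

*(ii) every submatrix with row set $B_j$, $j\in V$, and at most $d$ columns has spectral norm at most $L\sqrt n$.*

*Set $M=\max\{1,12L^2\Lambda\}$ and $\lambda=10^{-5}\sqrt{\gamma/(40d\Lambda)}$. If*

$$n\ge C\left(\frac{Md\log(p/\delta)}{\gamma}+\frac{\log(p/\delta)}{\gamma^2}+\frac{M|B|}{\gamma}\right),$$

*then Algorithm 1 with (8) returns a true ordering and satisfies (7) with probability at least $1-2\delta$.*

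The proof is in Appendix E. Both conditions have counterparts in Park (n.d.). The column norms enter the constant of Theorem 9 there. Assumption 7 there bounds submatrices as in (ii) by $O(\sqrt{(d+|B|)\log p})$, which is $O(\sqrt n)$ at the sample size required there.

### 4.5 Equal Error Variances

The quantity $|B|$ charges a node for the outliers of all its children. With equal variances, the ancestral relations can be learned under a bound on $m=\max_j|\mathcal I_j|$ alone.

**Theorem 8 (Degree-Free Outlier Fraction)** *Consider a model (4) with equal, unknown error variances. Suppose that the indegrees are at most $d_{\rm in}$ and that every edge has $|\beta_{k,j}|\ge\beta_0$, where $d_{\rm in}\ge 1$ and $\beta_0\in(0,1]$ are given. If*

$$m\le c\beta_0^2n,\qquad n\ge C\left(\frac{d_{\rm in}\log p}{\beta_0^2}+\frac{\log(p/\delta)}{\beta_0^4}\right),$$

*then an estimator based on (5) recovers a true ordering and all the sets $\mathrm{An}(j)$ with probability at least $1-\delta$.*

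Theorem 8 allows $|B|=n$. If $G$ is known to be a polytree, the ancestor sets determine it. For general graphs, a bound on $m$ is not enough to recover the edges.

**Proposition 9** *Let $p\ge3$ and $n\ge1$. Consider the models (4) with unit error variances, indegrees at most two, edge weights in $[1,2]$, and $m\le\lceil n/(p-2)\rceil$. Every estimator of $E$ has worst-case error probability at least $1/2$.*

Both proofs are in Appendix F.

## 5. Discussion and Future Works

This study shows that arbitrary propagating outliers leave the order of the sample complexity unchanged, up to a constant multiple of the level at which recovery becomes impossible.

Several questions remain. It is not known whether the moment conditions of Theorem 7 can be removed in polynomial time. The construction for Theorem 6(c) may use weak edges. Hence, for exact recovery with all edges strong, optimality is established for the outlier fraction in general, but for the sample size only when $d=O(1/\gamma)$. Lastly, the algorithm takes $d$ and $\gamma$ as inputs, its constants are not optimized, and its numerical performance is not examined here.

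## Appendix A. Proof for Lemma 2

Fix the row. Let $T'$ consist of $T$ and all children of nodes of $T$ that lie in $A$. No node of $T'$ is an outlier in this row, and no node of $A\setminus T'$ has a parent in $T$.

Construct a $\sigma$-finite measure $\mu$ on $\mathbb R^{A\setminus T}$ along a true ordering. Use Lebesgue measure for each node of $T'\setminus T$. For each node of $A\setminus T'$, use its conditional law given its parents under (4). None of these laws involves $x_T$.

By Fubini's theorem, $X_A$ has a density with respect to $dx_T\otimes\mu$ proportional to

$$\exp\Big\{-\frac12\sum_{\ell\in T'}\sigma_\ell^{-2}\Big(x_\ell-\sum_k\beta_{k,\ell}x_k\Big)^2\Big\}.$$

The terms of (2) with $\ell\notin T'$ do not involve $x_T$. As a function of $x_T$, the density is therefore proportional to $\exp(-x^\top\Theta^Ax/2)$, which gives the claim. ∎

## Appendix B. Proof for Lemma 3

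Two elementary facts are used. First, $J$ affine functions on $\mathbb R^k$ produce at most $\sum_{l\le k}2^l\binom Jl\le(2J+1)^k$ sign patterns in $\{-,0,+\}^J$. This is the standard bound on the number of faces of a hyperplane arrangement. Second, applying $\log x\le2\sqrt x$ to $x=N/k^2$ gives

$$k\log N\le2k\log p+2\sqrt N\qquad(1\le k\le p).\tag{9}$$

By scale equivariance, take $\sigma=1$. Introduce additional independent standard normal variables $e_i$ for $i\in O$.

**Step 1: the true coefficients.** A Gaussian integral gives

$$g_s(u):=\mathbb E\,K\Big(\frac{e_1+u}{s}\Big)=\frac{s}{\sqrt{1+s^2}}\exp\Big(-\frac{u^2}{2(1+s^2)}\Big).\tag{10}$$

The derivative of $g_s(0)$ in $s$ is $(1+s^2)^{-3/2}$, which is at least $1/6$ for $s\le3/2$. Hence, with $s_\pm=1\pm\eta$,

$$g_{s_+}(0)\ge2^{-1/2}+\eta/6,\qquad g_{s_-}(0)\le2^{-1/2}-\eta/6.\tag{11}$$

By Hoeffding's inequality, with probability at least $1-4e^{-t}$,

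$$|F_e(s_\pm)-g_{s_\pm}(0)|\le\eta/24.\tag{12}$$

Changing the entries in $O$ changes any value of $F$ by at most $\eta/24$. Thus $F_{y-Z\theta^*}(s_+)>2^{-1/2}$. It follows that $\hat s(y\mid W)\le s_+$ for every $W\supset\mathrm{supp}(\theta^*)$.

**Step 2: one competing vector.** Let $s=s_-\in[1/2,1]$. For fixed $\theta$, put

$$u_i(\theta)=\langle\theta^*-\theta,z_i\rangle,\qquad \xi_i(\theta)=K\Big(\frac{e_i+u_i(\theta)}s\Big)-K\Big(\frac{e_i}s\Big),\qquad a_i=\min\{1,u_i(\theta)^2\}.$$

Since $K$ is 1-Lipschitz with values in $[0,1]$, we have $|\xi_i|\le1$ and $\xi_i^2\le4a_i$. By (10),

$$\mathbb E\xi_i\le-5^{-1/2}\big(1-e^{-u_i^2/4}\big)\le-a_i/11.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\xi_i/44}\le1-\frac{a_i}{11\cdot44}+\frac{4a_i}{44^2}=1.$$

Independence and Markov's inequality give

$$\Pr\Big(\sum_i\xi_i(\theta)>44x\Big)\le e^{-x}.\tag{13}$$

**Step 3: all sparse vectors.** The case $q=0$ needs no union bound, so let $k=\min\{D,q\}\ge1$. For each set of $k$ columns, classify the vectors supported on it by the signs of

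$$u_i(\theta)-l/N,\qquad 1\le i\le N,\quad l\in\mathbb Z,\quad |l|\le2N^2.$$

There are at most $(11pN^3)^k$ classes in total, and they do not depend on $e$. Choose one representative of each. By (9) and (13), with probability at least $1-e^{-t}$, every representative satisfies

$$\sum_i\xi_i\le C(D\log p+\sqrt N+t).$$

In addition, $\max_i|e_i|\le N$ except with probability $2Ne^{-N^2/2}\le e^{-t}$.

Consider two vectors in the same class. For each $i$, their values of $u_i$ either differ by at most $1/N$, or both exceed $2N$ in magnitude. In the second case, both values of $K((e_i+u_i)/s)$ are at most $e^{-N^2/2}$. In either case, the values of $\xi_i$ differ by at most $2/N$. Therefore, by the assumption on $N$,

$$\sup_{\theta\ D\text{-sparse}}\frac1N\sum_i\xi_i(\theta)\le\frac{C(D\log p+\sqrt N+t)+2}{N}\le\frac\eta{24}.$$

Adding the errors from (12) and from $O$, every $D$-sparse $\theta$ satisfies

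$$F_{y-Z\theta}(s_-)\le g_{s_-}(0)+\eta/8<2^{-1/2}.$$

Hence $\hat s(y\mid W)\ge s_-$ for every $W$. ∎

## Appendix C. Proof for Theorem 4

Set $\eta=\gamma/20$ and $t=\log(64p^2/\delta)$. Call an estimate *accurate* if its relative error is at most $\eta$. Each half has $N\ge n/3$ rows. By (6), Lemma 3 applies with $D=2d$ whenever $|O|\le2|B|$. We use the inequalities $(1-\eta)/(1+\eta)\ge1-2\eta$ and $(1+\eta)/(1-\eta)\le1+3\eta$.

**Step 1: the first half.** For each $j$, condition on the columns $\mathrm{Nd}(j)$, which are independent of the errors of node $j$. Apply Lemma 3 to the structural equation of $j$, with $O$ given by $\mathcal I_j$.

If $j$ is terminal in an ancestral set $A$, then $\mathrm{Pa}(j)\subset A\setminus\{j\}\subset\mathrm{Nd}(j)$. These $p$ applications therefore make $\hat s_1(X_j\mid A\setminus\{j\})$ accurate for $\sigma_j$, simultaneously over all such pairs $(A,j)$.

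**Step 2: a reference sequence.** Put $A_p=V$. Let $j_r$ maximize $\hat s_1(X_j\mid A_r\setminus\{j\})$ among the truly terminal nodes of $A_r$, with ties going to the smallest label. Put $A_{r-1}=A_r\setminus\{j_r\}$. These sets are ancestral, and they depend only on $G$ and the first half.

**Step 3: the second half.** Condition on the first half, which fixes the reference sequence. The rows of the second half remain independent.

For $k\in A_r$, condition further on the columns $A_r\setminus\{k\}$. Lemma 2 gives the regression model of Lemma 3, with noise level $\nu_k(A_r)$ and $O$ given by $B_k$.

Next, let $j=j_r$ and $k\in A_r\setminus\{j\}$. Abbreviate $\nu_k=\nu_k(A_r)$ and $\nu_j=\sigma_j$. Since $j$ is terminal, (2) gives $\Theta^{A_r}_{jk}=-\beta_{k,j}/\sigma_j^2$. Put $\rho=\beta_{k,j}\nu_k/\sigma_j$. By Lemma 2, on rows outside $B_j\cup B_k$, the pair $(X_j,X_k)$ is Gaussian given the other columns of $A_r$, with covariance matrix

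$$\frac1{1-\rho^2}\begin{pmatrix}\nu_j^2&\rho\nu_j\nu_k\\ \rho\nu_j\nu_k&\nu_k^2\end{pmatrix}.$$

For fixed $w$, the variables $X_j\pm wX_k$ thus follow $2d$-sparse regressions with noise variances

$$v_\pm=\frac{\nu_j^2(1+x^2\pm2\rho x)}{1-\rho^2},\qquad x=\frac{w\nu_k}{\nu_j}.\tag{14}$$

Apply Lemma 3 for both signs and for each of the at most three powers of two $w$ with $x\in(1/3,3/2]$.

Steps 1 and 3 use Lemma 3 at most $8p^2$ times. Hence all these estimates are accurate with probability at least $1-\delta$. Assume this event from now on.

**Step 4: the ordering.** Suppose inductively that the algorithm has reached $A_r$, and that $A_r$ arises from removals permitted in Assumption 1. Write $\nu_{\max}=\max_{k\in A_r}\nu_k(A_r)$.

Every $k\in\mathcal C$ satisfies

$$\nu_k(A_r)\ge(1-2\eta)(1-\gamma/2)\nu_{\max}\ge(1-\gamma)\nu_{\max}.$$

Hence its removal is permitted, and it is terminal.

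By Assumption 1, $\nu_{\max}$ is attained at a terminal node. Step 1 then gives $\sigma_{j_r}\ge(1-2\eta)\nu_{\max}$. Consequently,

$$\hat\nu_{2,j_r}\ge(1-2\eta)^2\max_k\hat\nu_{2,k}\ge(1-\gamma/2)\max_k\hat\nu_{2,k}.$$

Thus $\mathcal C$ contains $j_r$ and consists of terminal nodes, so the algorithm selects $j_r$. This completes the induction, and $\hat\pi$ is a true ordering.

**Step 5: the edges.** By the accuracy of $\hat\nu_{2,j}$ and $\hat\nu_{2,k}$, the selected $w$ has $x\in(1/3,3/2]$.

If $(k,j)\notin E$, then $\rho=0$. The ratio of the two estimated scales is at most $1+3\eta<1+\gamma/4$, so no edge is added.

If $(k,j)\in E_\gamma$, then $|\rho|\ge\kappa_{k,j}\ge\gamma$, and hence $a:=2|\rho|x/(1+x^2)\ge3\gamma/5$. By (14), the ratio of the true scales is $\sqrt{(1+a)/(1-a)}\ge1+a$. The estimated ratio is at least

$$(1-\gamma/10)(1+3\gamma/5)>1+\gamma/4,$$

so the edge is added. Every edge is examined, because $\mathrm{Pa}(j_r)\subset A_r$. ∎

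## Appendix D. Proof for Theorem 6

**A testing bound.** For $\|w\|_2^2\le1/2$, let $P_w$ be the law of $(Z,Y)$, where

$$Z\sim N(0,I),\qquad Y=\langle w,Z\rangle+\sqrt{1-\|w\|_2^2}\;e,$$

and $e$ is an independent standard normal variable. Write its covariance matrix as $I+H_w$. A Gaussian integral gives

$$\int\frac{dP_w\,dP_{w'}}{dP_0}=\det(I-H_wH_{w'})^{-1/2}=\frac1{1-\langle w,w'\rangle}.\tag{15}$$

Take $s$ disjoint blocks of $\ell$ coordinates. Let $w$ equal $\alpha$ at one uniformly chosen position in each block and zero elsewhere, where $s\alpha^2\le1/2$. Let $\bar P$ be the resulting mixture of the laws $P_w^{\otimes n}$. With $J\sim\mathrm{Bin}(s,1/\ell)$,

$$1+\chi^2(\bar P,P_0^{\otimes n})=\mathbb E(1-\alpha^2J)^{-n}\le\mathbb Ee^{2n\alpha^2J}=\Big(1+\frac{e^{2n\alpha^2}-1}{\ell}\Big)^s.$$

This is at most $e^{1/5}<5/4$ when

$$2n\alpha^2\le\log\big(1+\ell/(5s)\big).\tag{16}$$

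The total variation distance is then at most $1/4$. Hence every test of $w=0$ against these alternatives has worst-case error at least $3/8$.

**Part (b).** Take $s=1$, $\ell=p-1$, $\alpha=\gamma$ and $X=(Z,2Y)$. For $w=0$, the graph is empty. Otherwise it has one edge $(k,p)$, with

$$\beta_{k,p}=2\gamma,\qquad\sigma_p=2\sqrt{1-\gamma^2},\qquad\nu_k(V)=\sqrt{1-\gamma^2}.$$

This edge has strength exactly $\gamma$. In all these models, $\sigma_p>1.9$ and every other node has $\nu\le1$. Hence node $p$ must be removed first, and Assumption 1 holds. An estimator satisfying (7) decides whether $w=0$, and (16) holds for $n\le c\gamma^{-2}\log p$.

**Part (a).** Let $Q_0$ and $Q_1$ be the laws of one row under the null model and under one alternative from part (b). By (15), their total variation distance $\tau$ is at most $\gamma$. Let $Q$ have density $\max\{dQ_0,dQ_1\}/(1+\tau)$. For $a=0,1$, there is a probability measure $R_a$ with

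$$Q=(1-\varepsilon)Q_a+\varepsilon R_a,\qquad\varepsilon=\tau/(1+\tau)\le\gamma.$$

Condition on the positions and values of the rows drawn from $R_a$. The result is a model (4) based on $Q_a$, in which every node is an outlier on those rows and the functions $f_{ij}$ are constant. By Markov's inequality, there are at most $4\gamma n$ such rows with probability at least $3/4$.

Suppose that an estimator has worst-case error below $1/3$. Under $Q^{\otimes n}$, it then returns each of the two graphs with probability greater than $\frac34\cdot\frac23=\frac12$. This is impossible.

**Part (c).** The case $d=1$ follows from (b). For $d\ge2$, take

$$s=d-1,\qquad\ell=\lfloor(p-2)/s\rfloor,\qquad\alpha^2=2\gamma/s.$$

With an independent $Y'\sim N(0,1-2\gamma)$, set

$$X=\big(Z,\ 2(Y+Y'),\ 4(Y-Y')\big).$$

For $w=0$, this is an SEM with the single edge $(p-1,p)$. Its strength equals the correlation of the last two coordinates, which is $\gamma/(1-\gamma)\ge\gamma$. Moreover, $\nu_p(V)=2\nu_{p-1}(V)>2$, so node $p$ must be removed first.

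For $w\ne0$, the variables $\sqrt{1-2\gamma}\,e\pm Y'$ are independent. Hence the last two nodes both have parent set $\mathrm{supp}(w)$, and they are not adjacent. The moralized degree is at most $s+1=d$. Here $\sigma_p=2\sigma_{p-1}\ge4$, and every other node has $\nu\le1$. Nodes $p$ and $p-1$ must therefore be removed first.

Assumption 1 holds in both cases, and (7) decides whether $w=0$. If $p\ge d^3$, then $\ell/s\ge3p^{1/3}/8$. Thus (16) holds for $n\le c\gamma^{-1}d\log p$. ∎

## Appendix E. Proof for Theorem 7

The following lemma replaces Lemma 3. Its second step uses Maurey's sampling argument with a small-ball condition, as in Lecué and Mendelson (2017).

**Lemma 10** *Consider the regression model of Lemma 3. Let $\eta\in(0,1/2]$, $M\ge1$, $t\ge\log(2p)$ and $k_0=\lceil2^{17}MD\rceil$. Suppose that:*

*(D1) each column of $Z$ has norm at most $\sqrt{MN}$;*

*(D2) $\|Z_Ov\|_2\le\sqrt{MN}\|v\|_2$ for every $D$-sparse $v$, where $Z_O$ consists of the rows in $O$;*

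*(D3) every $k_0$-sparse unit vector $v$ has $|\langle v,z_i\rangle|>1/4$ for at least $N/4$ rows.*

*Let $\lambda=a\sqrt{\eta/D}$ with $a=10^{-5}$. If $|O|\le c\eta N/M$ and $N\ge C(MD/\eta+\eta^{-2})t$, then the conclusion of Lemma 3 holds for $\tilde s$ with probability at least $1-7e^{-t}$.*

**Proof** Take $\sigma=1$ by equivariance, extend $e$ as in Appendix B, and assume (12). Put $R=4\sqrt{D\eta}$, so that $\lambda R=4a\eta$. Define

$$\mathcal K=\{\Delta:\|\Delta\|_2\le\sqrt\eta,\ \|\Delta\|_1\le R\},\qquad h(\Delta)=\frac1N\sum_i\min\{1,\langle\Delta,z_i\rangle^2\}.$$

**Step 1: fluctuations.** For a 1-Lipschitz function $\psi$, let $\Xi_\psi$ be the supremum over $\mathcal K$ of the absolute deviation of

$$\frac1N\sum_i\{\psi(e_i-\langle\Delta,z_i\rangle)-\psi(e_i)\}$$

from its mean. Let $\zeta_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that

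$$\mathbb E\,\Phi\Big(\tfrac12\sup_{u\in U}\Big|\sum_i\zeta_i\varphi_i(u_i)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{u\in U}\Big|\sum_i\zeta_iu_i\Big|\Big)$$

for bounded $U\subset\mathbb R^N$, convex increasing $\Phi$, and 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$. Symmetrization, contraction and (D1) give, for $x>0$,

$$\mathbb Ee^{x\Xi_\psi}\le\mathbb E\exp\Big(\frac{4xR}N\Big\|\sum_i\zeta_iz_i\Big\|_\infty\Big)\le2p\exp\Big(\frac{8x^2R^2M}{N}\Big).$$

Hence $\Xi_\psi\le8R\sqrt{Mt/N}\le a\eta/2$ with probability at least $1-e^{-t}$. Assume this for $\psi=|\cdot|$ and for $\psi=K(\cdot/s_\pm)/2$.

**Step 2: curvature.** Let $\Delta=\sqrt\eta\,v\in\mathcal K$ with $\|v\|_2=1$, so that $\|v\|_1\le4\sqrt D$. Draw a coordinate $l$ with probability $|v_l|/\|v\|_1$, and form the vector whose only nonzero entry is $\|v\|_1\mathrm{sign}(v_l)$ in position $l$. Let $\bar v$ be the average of $k_0$ independent copies. Then $\mathbb E\bar v=v$, and by (D1),

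$$\mathbb E\Big[\|\bar v-v\|_2^2+\frac1N\|Z(\bar v-v)\|_2^2\Big]\le\frac{(1+M)\|v\|_1^2}{k_0}\le2^{-12}.$$

Fix a realization for which the bracket is at most $2^{-12}$. It has $\|\bar v\|_2\ge1/2$, so (D3) gives $N^{-1}\sum_i\min\{1,|\langle\bar v,z_i\rangle|\}\ge1/32$. The corresponding average for $v$ is then at least $1/64$. By Jensen's inequality,

$$h(\Delta)\ge\eta\,h(v)\ge2^{-12}\eta\ge20a\eta.\tag{17}$$

**Step 3: localization.** Let $Q(\Delta)$ be the objective of (8) at $\theta^*+\Delta$ minus its value at $\theta^*$. Three bounds apply on $\mathcal K$.

First, the function $u\mapsto\mathbb E|e_1-u|-\mathbb E|e_1|$ is even, and its second derivative is twice the standard normal density. It is therefore at least $\min\{1,u^2\}/5$.

Second, sort the coordinates of $\Delta$ by magnitude and split them into blocks of size $D$. By (D2),

$$\|Z_O\Delta\|_2\le\sqrt{MN}\big(\|\Delta\|_2+\|\Delta\|_1/\sqrt D\big)\le5\sqrt{MN\eta}.$$

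Replacing the responses in $O$ by $\langle\theta^*,z_i\rangle+e_i$ thus changes $Q(\Delta)$ by at most

$$\frac2N\sum_{i\in O}|\langle\Delta,z_i\rangle|\le10\sqrt{M\eta|O|/N}\le a\eta/2.$$

Third, the penalty difference is at least $\lambda\|\Delta\|_1-2\lambda\sqrt D\|\Delta\|_2\ge\lambda\|\Delta\|_1-2a\eta$.

Together with Step 1, these bounds give

$$Q(\Delta)\ge h(\Delta)/5+\lambda\|\Delta\|_1-3a\eta\qquad(\Delta\in\mathcal K).$$

By (17) and $\lambda R=4a\eta$, the right side is positive on the boundary of $\mathcal K$. The function $Q$ is convex, and $Q(0)=0$. Hence every $\Delta$ with $Q(\Delta)\le0$ lies in $\mathcal K$ and has $h(\Delta)\le15a\eta$. This applies to $\hat\theta-\theta^*$ for every $W\supset\mathrm{supp}(\theta^*)$.

**Step 4: the scale.** By (10), $|g_s(u)-g_s(0)|\le\min\{1,u^2\}$. Accounting for $O$, (12), Step 1 and Step 3 in turn,

$$|F_{y-Z\hat\theta}(s_\pm)-g_{s_\pm}(0)|\le\frac\eta{24}+\frac\eta{24}+a\eta+15a\eta<\frac\eta6.$$

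The claim follows from (11). ∎

**Proof of the theorem.** Take $\eta=\gamma/20$, $D=2d$ and $t=\log(64p^2/\delta)$. Multiply all covariates by $\sqrt\Lambda$. This turns the penalty of Theorem 7 into that of Lemma 10.

Condition (i) and $n\le3N$ give (D1). A submatrix with rows in $B_j\cup B_k$ and at most $2d$ columns splits into four blocks covered by (ii). Its norm is at most $2L\sqrt n$ before rescaling, which gives (D2).

It remains to verify (D3) on each half, for all $p$ columns at once. Fix a unit vector $v$, and put $T_i=\{k:i\notin B_k\}$. By Lemma 2 with $A=V$, the variable $\sqrt\Lambda\langle v,X^{(i)}\rangle$ is Gaussian given $X^{(i)}_{V\setminus T_i}$, with variance at least $\|v_{T_i}\|_2^2$. Moreover,

$$\sum_{i=1}^n\big(1-\|v_{T_i}\|_2^2\big)=\sum_kv_k^2|B_k|\le|B|.$$

Thus all but $2|B|\le N/4$ rows have conditional variance at least $1/2$. For each such row,

$$\Pr\big(\sqrt\Lambda\,|\langle v,X^{(i)}\rangle|\le1/4\big)\le\frac1{2\sqrt\pi}<\frac13.$$

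The expected fraction of rows exceeding $1/4$ is therefore at least $1/2$.

As $v$ ranges over $k_0$-sparse vectors, the exceedance indicators take at most $(p(4N+1))^{\min\{k_0,p\}}$ patterns on any $N$ points. By (9), the logarithm of this number is at most $C(k_0\log p+\sqrt N)$. Apply symmetrization, the maximal inequality for finitely many sub-Gaussian variables, and the bounded differences inequality. All three require only independence of the rows. With probability at least $1-e^{-t}$, every empirical fraction is within

$$C\sqrt{(k_0\log p+\sqrt N+t)/N}\le1/4$$

of its mean. This proves (D3).

Now repeat Appendix C with Lemma 10. In each application, (D1)–(D3) depend only on the columns being conditioned on. Hence the probability that they hold while accuracy fails is at most $7e^{-t}$. The total failure probability is at most $\delta+(56p^2+2)e^{-t}\le2\delta$. ∎

## Appendix F. Proofs for Theorem 8 and Proposition 9

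**Proof of Theorem 8.** The argument follows the forward selection idea of Chen et al. (2019). Use (5) on all rows with $D=2d_{\rm in}$, and set $\eta=\beta_0^2/20$. Apply Lemma 3 to two kinds of regressions.

First, regress each $X_j$ on $X_{\mathrm{Nd}(j)}$, with noise level $\sigma$ and $O=\mathcal I_j$.

Second, consider each edge $(k,j)$ such that no parent of $j$ is a descendant of $k$. On rows outside $\mathcal I_j\cup\mathcal I_k$, substituting the equation of $k$ gives

$$X_j=\langle\theta^*,X_{\mathrm{Nd}(k)}\rangle+\beta_{k,j}\epsilon_k+\epsilon_j,$$

where $\theta^*$ is $2d_{\rm in}$-sparse. The two errors are independent of the columns $\mathrm{Nd}(k)$. The noise level is at least $\sigma\sqrt{1+\beta_0^2}\ge\sigma(1+0.4\beta_0^2)$.

There are at most $p^2$ regressions, each with $|O|\le2m$. The conclusion of Lemma 3 holds for all of them with probability at least $1-\delta$. Assume this event.

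Let $W$ be ancestral and $j\notin W$, so that $W\subset\mathrm{Nd}(j)$. If $\mathrm{Pa}(j)\subset W$, then $\hat s(X_j\mid W)$ is within relative error $\eta$ of $\sigma$.

Otherwise, let $k$ be the last node of $\mathrm{Pa}(j)\setminus W$ in a true ordering. Then $W\subset\mathrm{Nd}(k)$, and $(k,j)$ is an edge of the second kind. Since (5) is nonincreasing in $W$,

$$\hat s(X_j\mid W)\ge\hat s(X_j\mid\mathrm{Nd}(k))\ge(1-\eta)(1+0.4\beta_0^2)\sigma.$$

In particular, $\hat\sigma=\min_j\hat s(X_j\mid\emptyset)$ is within relative error $\eta$ of $\sigma$. Say that $j$ *passes on* $W$ if $\hat s(X_j\mid W)\le(1+\beta_0^2/5)\hat\sigma$. Because

$$1+3\eta<1+\beta_0^2/5<(1-2\eta)(1+0.4\beta_0^2),$$

node $j$ passes on an ancestral set $W\not\ni j$ exactly when $\mathrm{Pa}(j)\subset W$.

Start from $W=\emptyset$ and repeatedly add a passing node. This produces a true ordering. When $j$ is about to be added, the ancestral relations within $W$ are known by induction. For $k\in W$, the set $W\setminus(\{k\}\cup\mathrm{De}(k))$ is therefore known, and it is ancestral. Node $j$ fails on this set exactly when $k\in\mathrm{An}(j)$. ∎

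**Proof of Proposition 9.** Take the edges $1\to\ell$ for $2\le\ell\le p-1$ and the chain $2\to3\to\cdots\to p-1$, all with weight one. For $\omega\ge1$, complete the model in two ways:

$$X_p=X_{p-1}+X_1+\epsilon_p\qquad\text{or}\qquad X_p=(1+1/\omega)X_{p-1}+\epsilon_p.$$

The two graphs differ in the edge $(1,p)$.

In both models, partition the rows as evenly as possible into $\mathcal I_2,\dots,\mathcal I_{p-1}$. For $i\in\mathcal I_\ell$, let $X_\ell^{(i)}=\omega X_1^{(i)}+U_{i\ell}$ with standard normal $U_{i\ell}$. Every row then satisfies

$$X_{p-1}^{(i)}=\omega X_1^{(i)}+\xi_i,$$

where $\xi_i$ is Gaussian and its law does not depend on $\omega$.

The first $p-1$ columns have the same law in both models. The conditional means of $X_p^{(i)}$ differ by $\xi_i/\omega$. Hence the Kullback–Leibler divergence between the two data laws is $\sum_i\mathbb E\xi_i^2/(2\omega^2)$, which tends to zero as $\omega\to\infty$. Pinsker's inequality gives the claim. ∎
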